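# Compressing Real Labels: Subsampling Bounds for Dense CSPs over Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling theorems show that the optimum of a dense constraint satisfaction problem can be read from a small random set of variables. The general bounds in the literature grow with the size of the alphabet, and are vacuous when labels are real vectors. We prove a subsampling theorem in which the alphabet size is replaced by the parameters of a sample compression scheme. For fixed arity and semi-algebraic constraints with labels in $\mathbb R^d$, the optimum on $\widetilde O\big(d^3\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2\big)$ random variables distinguishes an optimum of at most $\varepsilon_1$ from one of at least $\varepsilon_2$. The cubic dependence on $d$ is necessary for this estimator. As a consequence, every semi-algebraic graph property is testable with one-sided error from $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ vertices. The exponent of $1/\varepsilon$ is optimal for each such property. The previous general bound was a polynomial whose degree depends on the property.

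## 1 INTRODUCTION

Subsampling theorems, which go back to Goldreich, Goldwasser and Ron (1998), state that a dense constraint satisfaction problem (CSP) has nearly the same optimum as its restriction to a few random variables. Their difficult direction is a statement about overfitting. The best assignment of the sample is chosen after the sample is seen, and one must show that it gains little from this.

For finite alphabets, much is known. Alon et al. (2003) obtained additive error $\varepsilon$ from $\widetilde O(\varepsilon^{-4})$ variables. Bei and Wu (2026) reached the optimal $O(\varepsilon^{-2})$ for fixed arity and alphabet; see also Bender and Krauthgamer (2026) for Max-Cut. Barak et al. (2011) and Bernasconi et al. (2026) consider large alphabets and large arity. Satisfiability with $k$ labels and arity $r$ can be tested from $\widetilde O(kr^3/\varepsilon)$ variables (Blais and Seth, 2024, improving on Sohler, 2012), and $k$-colorability from $O(k\log k/\varepsilon)$ vertices (Xu, 2026). Ghosh et al. (2022) and Seth (2025) give tolerant testers for bipartiteness and for large independent sets.

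These results do not cover labels that are points, disks or vectors. The central example is that of *semi-algebraic graph properties*, such as being the intersection graph of disks, segments or boxes. Alon conjectured that these are testable from $\mathrm{poly}(1/\varepsilon)$ vertices, and Gishboliner and Shapira (2017) proved it. Their argument uses the regularity lemma of Alon, Fischer and Newman (2007), and the degree of its polynomial grows with the VC dimension of the graphs involved. Near-linear bounds are known for a few problems with infinite alphabets, such as acyclicity (Bender and Ron, 2002) and low rank (Krauthgamer and Sasson, 2003). To our knowledge, the right exponent in general has remained open. We show that it is always $1$.

Our starting point is the work of Bazinet, Zantedeschi and Germain (2025). They show that the sample compression argument of Littlestone and Warmuth (1986) applies to any real-valued loss with a suitable exponential moment. Its price is the length of a description made of a few datapoints and a message, whatever the number of parameters of the predictor. We apply this principle to the *best-response loss* of a variable, which is the smallest cost it can achieve against the labels of other variables.

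The independence from the number of parameters is what makes infinite alphabets tractable. An assignment of $s$ variables has $ds$ real parameters, too many for a uniform bound over $s$ points. Writing down even a few labels exactly is also too expensive, since some disk graphs require coordinates with exponentially many bits (McDiarmid and Müller, 2013). Our message therefore contains no labels. It records only which patterns of violated constraints each variable is able to produce.

Section 2 sets up the problem and the compression bound. Section 3 presents Theorem 4, which holds for arbitrary alphabets, and derives its consequences for semi-algebraic constraints and graph properties. Section 4 shows that the dependence on $d$ is tight. The appendices contain the results we quote and all the proofs.

## 2 BACKGROUND AND NOTATION

An *instance* of arity $r\ge2$ consists of a set $V$ of $N$ variables, a nonempty alphabet $\Sigma$, and a cost $W_e:\Sigma^e\to[0,1]$ for each $r$-subset $e$ of $V$. An absent constraint has cost $0$. For $A\subseteq V$ with $|A|\ge r$, let

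$$\operatorname{opt}(A)=\inf_{\sigma:A\to\Sigma}\ \binom{|A|}{r}^{-1}\sum_{e\subseteq A}W_e(\sigma|_e).$$

We compare $\operatorname{opt}(V)$ with $\operatorname{opt}(S)$, where $S$ is a uniformly random subset of size $s$.

A *labeled variable* is a pair $z=(x,a)\in V\times\Sigma$. We write $W(z_1,\dots,z_r)$ for the cost of $r$ labeled variables, and set it to $0$ if a variable is repeated. This function is symmetric. The average of a function $\varphi$ over a set $A$ is denoted $\langle\varphi\rangle_A$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides polylogarithmic factors.

### 2.1 Sample compression for real-valued losses

Theorem 3 of Bazinet et al. (2025) applies Chernoff's method to each pair of a compression set and a message, then takes a union bound. We need a variant of its linear form, their Corollary 7, with two changes. The population is finite and the compression set may be taken anywhere in it, as in Blum and Langford (2003). The sub-Gaussian constant is replaced by second moments, through an inequality used by Bercu and Touati (2008).

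**Lemma 1.** *Let $|U|=n$ and let $S$ be a uniformly random $s$-subset of $U$. Fix a reconstruction function that maps a compression sequence in $U^q$ and one of at most $M$ messages to a loss $\varphi:U\to\mathbb R$. For any $\lambda>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every reconstructed loss satisfies*

$$\big|\langle\varphi\rangle_U-\langle\varphi\rangle_S\big|\le\frac\lambda2\big(\langle\varphi^2\rangle_U+\langle\varphi^2\rangle_S\big)+\frac{q\ln n+\ln M+\ln(2/\delta)}{\lambda s}.$$

### 2.2 Semi-algebraic instances

**Definition 2.** Let $d,m\ge1$ and $D\ge2$. An instance has *complexity* $(d,m,D)$ if $\Sigma\subseteq\mathbb R^d$ and each of the following is determined by the signs of at most $m$ real polynomials of degree at most $D$:

- membership in $\Sigma$;
- for each $e$ and each $\theta\in[0,1)$, the condition $W_e>\theta$ on $\Sigma^e$.

The polynomials may depend on $e$ and $\theta$ in any way. We assume no margin, no continuity and no bound on the labels.

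**Example (embedding).** Given dissimilarities $M_{xy}\ge0$, let $W_{xy}(a,b)=\min\{1,\big|\|a-b\|-M_{xy}\big|\}$ for $a,b\in\mathbb R^d$. The optimum measures how well the data embed in $d$ dimensions, and the complexity is $(d,2,2)$.

**Example (semi-algebraic properties).** Fix a nonempty semi-algebraic set $\Sigma$ and a symmetric semi-algebraic relation $E\subseteq\Sigma^r$. An $r$-uniform hypergraph $H$ has the associated property $\mathcal P$ if its vertices can be mapped to $\Sigma$, not necessarily injectively, so that its edges are exactly the $r$-sets mapped into $E$. For disk graphs, $r=2$, a label is a center and a radius, and $E$ is intersection.

Let $W_e$ be $1$ when the labels disagree with $H$ about whether $e$ is an edge, and $0$ otherwise. Then $\operatorname{opt}(V)$ is the fraction of $r$-sets that must be edited to give $H$ the property. We call $H$ *$\varepsilon$-far* from $\mathcal P$ if this fraction is at least $\varepsilon$. Moreover, $\operatorname{opt}(S)=0$ exactly when $H[S]\in\mathcal P$.

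## 3 A GENERAL SUBSAMPLING BOUND

A *probe* $\tau$ consists of labeled variables $z_2,\dots,z_r$ and a threshold $\theta\in[0,1)$. Its *skeleton* consists of the variables and the threshold, without the labels. A probe acts on a labeled variable by

$$\tau(x,a)=\mathbf 1\big[W((x,a),z_2,\dots,z_r)>\theta\big].$$

The *trace* at $x$ of a list of $t$ probes is

$$T_x=\big\{(\tau_1(x,a),\dots,\tau_t(x,a)):a\in\Sigma\big\}\subseteq\{0,1\}^t,$$

and its trace on a set $U$ is the family $(T_x)_{x\in U}$. Traces will serve as our messages.

**Definition 3.** Let $\alpha,\beta\ge1$. An instance is *$(\alpha,\beta)$-compressible* if, for all $t\ge1$ and all nonempty $U\subseteq V$:

1. every list of $t$ probes has $|T_x|\le(2t)^\alpha$ for all $x\in V$;
2. for any $t$ fixed skeletons, the trace on $U$ takes at most $(2t|U|)^{\beta t}$ values as the labels of the probes vary.

An instance with $k\ge2$ labels is compressible with $\alpha=\log_2k$ and $\beta=(r-1)\log_2k$.

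Condition 1, a bound of VC type, does not suffice alone. Let $\Sigma$ consist of the $\lfloor N/2\rfloor$-subsets of $V$. Let $W_{xy}(a,b)$ be $0$ if $a=b$ and $x,y\in a$, and $1$ otherwise. Condition 1 holds with $\alpha=1$ and $\operatorname{opt}(V)\ge1/2$, yet $\operatorname{opt}(S)=0$ whenever $|S|\le N/2$.

**Theorem 4.** *For any alphabet $\Sigma$, any $(\alpha,\beta)$-compressible instance of arity $r$, any $r\le s\le N$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over the draw of $S$,*

$$\Big|\sqrt{\operatorname{opt}(S)}-\sqrt{\operatorname{opt}(V)}\Big|\le C\,r\ln s\,\sqrt{\frac{\alpha\big((\beta+r)\ln^2s+\ln(1/\delta)\big)}{s}}.$$

*Proof sketch.* We first compare $S$ with a set $U\supseteq S$ at most twice as large. Given a distribution $\pi$ on $(r-1)$-tuples of labeled variables, let $\ell_\pi(x)$ be the least expected cost that a label of $x$ can achieve against $\pi$.

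Replacing $\pi$ with $t$ random probes changes $\ell_\pi(x)$ by $\widetilde O(\alpha\ell_\pi(x)/t)$ in mean square. The resulting loss is reconstructed from $(r-1)t$ variables and a message of $\widetilde O(\beta t)$ bits. We apply Lemma 1 to the difference between the losses for $t$ and $t/2$ probes, so that the factor $t$ in the description length cancels the factor $1/t$ in the second moment. Summing over dyadic $t$ shows that $\langle\ell_\pi\rangle_S$ and $\langle\ell_\pi\rangle_U$ are close for all $\pi$ at once.

Next, we take many copies of an assignment of $S$ and replace them, one at a time, with best responses defined on $U$. This produces an assignment of $U$ of almost the same cost, and the argument also works from $U$ to $S$. We conclude by summing the errors along a chain of doublings from $S$ to $V$. ∎

Several ingredients are classical. Best responses to a small labeled sample come from Goldreich et al. (1998), and the gradual replacement is modeled on the greedy analysis of Mathieu and Schudy (2008). The sum over $t$ combines Maurey's empirical method (Pisier, 1981) with chaining (Dudley, 1967). What we add is the use of traces as messages, within an argument that never restricts the best responses to a finite alphabet.

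To count traces, we follow the enumeration of order types by Goodman and Pollack (1986) and the use of quantifier elimination by Goldberg and Jerrum (1995). Write $L=\log_2(2mD)$.

**Proposition 5.** *An instance of complexity $(d,m,D)$ is $(\alpha,\beta)$-compressible with $\alpha=CdL$ and $\beta=Crd^2L$.*

**Corollary 6.** *For any instance of complexity $(d,m,D)$, with probability at least $1-\delta$,*

$$\Big|\sqrt{\operatorname{opt}(S)}-\sqrt{\operatorname{opt}(V)}\Big|\le C\sqrt{\frac{r^3d^3L^2\ln^4s+r^2dL\ln^2s\,\ln(1/\delta)}{s}}.$$

In particular, $\widetilde O(r^3d^3L^2/\varepsilon^2)$ variables give additive error $\varepsilon$. Because the bound compares square roots, it improves when the optimum is small.

**Corollary 7.** *Let $0\le\varepsilon_1<\varepsilon_2\le1$ and $Q=r^3d^3L^2\,\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2$. If $CQ\ln^4Q\le s\le N$, then comparing $\sqrt{\operatorname{opt}(S)}$ with $(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})/2$ distinguishes $\operatorname{opt}(V)\le\varepsilon_1$ from $\operatorname{opt}(V)\ge\varepsilon_2$ with probability at least $2/3$.*

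### 3.1 Behavior in the satisfiable case

If $\operatorname{opt}(V)=0$, then $\operatorname{opt}(S)=0$ for every $S$. The tester that accepts exactly when $H[S]\in\mathcal P$ therefore has one-sided error. It is optimal up to logarithmic factors.

**Theorem 8.** *Let $\mathcal P$ be a semi-algebraic property of $r$-uniform hypergraphs, and let $0<\varepsilon\le1/5$.*

*(a) There is $s=O_{\mathcal P}(\varepsilon^{-1}\ln^4(1/\varepsilon))$ such that, for every $H$ on at least $s$ vertices that is $\varepsilon$-far from $\mathcal P$, we have $H[S]\notin\mathcal P$ with probability at least $2/3$.*

*(b) Suppose that a tester sees only $H[S]$ and, for all large $N$, distinguishes $H\in\mathcal P$ from $\varepsilon$-far $H$ with probability at least $2/3$. Then $s\ge1/(15\varepsilon)$, even if two-sided error is allowed.*

The property enters part (a) only through the constant. By Corollary 7, the same order of sample size separates distance $\varepsilon$ from distance $(1+\eta)\varepsilon$ for any fixed $\eta>0$.

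## 4 TIGHTNESS

The factor $d^3$ in Corollary 6 has three sources. A best response is pinned down by about $d$ probes, each probe carries about $d$ real numbers, and each real number costs about $d$ bits of message. All three costs can occur together.

**Theorem 9.** *Let $d\ge1$ and $s\ge2$ be integers, and let $\varepsilon\in(0,1/2]$ be rational. There are arbitrarily large instances of arity $2$ and complexity $(3d,1,4)$, with costs in $\{0,1\}$ and $\varepsilon/3\le\operatorname{opt}(V)\le\varepsilon$, such that:*

*(a) $\ \mathbb E\operatorname{opt}(S)\le\operatorname{opt}(V)-\frac15\min\big\{\varepsilon,\sqrt{\varepsilon d^3/s}\big\}$;*

*(b) if $s\le d^3/(11\varepsilon)$, then $\operatorname{opt}(S)=0$ with probability at least $15/16$.*

In these instances, one group of variables holds the evaluations of $d$ polynomials. Each polynomial has $d$ coefficients, and each coefficient stores $2d$ bits. Every variable of the other group checks one of these $2d^3$ bits.

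Integrating the tail in Corollary 6 gives $\mathbb E|\operatorname{opt}(S)-\operatorname{opt}(V)|=\widetilde O\big(\sqrt{\varepsilon d^3/s}+d^3/s\big)$ for such instances. Part (a) matches this for every $s\ge d^3/\varepsilon$.

A one-sided tester must accept a satisfiable sample, because the sample extends to a satisfiable instance by adding zero costs. Thus, by part (b), one-sided satisfiability testing has sample complexity $\widetilde\Theta(d^3/\varepsilon)$ for binary constraints given by one quartic polynomial.

## 5 CONCLUSION

We used sample compression for real-valued losses to prove a subsampling theorem that does not depend on the size of the alphabet. For semi-algebraic constraints, it determines the worst-case error of the sampled optimum in terms of the dimension and the accuracy, up to logarithmic factors. It also shows that every semi-algebraic graph or hypergraph property has sample complexity $\widetilde\Theta(1/\varepsilon)$.

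Three questions remain. We do not know how much of the factor $\ln^4s$ is necessary. We do not claim that the dependence on the arity is optimal. Finally, Theorem 9 concerns the sampled optimum and one-sided testers, so other estimators might have a better dependence on $d$.

## A RESULTS FROM THE LITERATURE

**Theorem 10** (Hoeffding, 1963, Theorem 4). *If $S$ is a uniformly random $s$-subset of a finite set $U$ and $f:U\to\mathbb R$, then $\mathbb E\exp\big(\sum_{x\in S}f(x)\big)\le\langle e^f\rangle_U^s$.*

**Theorem 11** (Vapnik and Chervonenkis, 1974; Anthony and Shawe-Taylor, 1993). *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a finite probability space that realizes at most $G$ patterns on any $2t$ points. Let $Pf$ be the mean of $f$, and $P_tf$ its average over $t$ independent draws. For all $\xi>0$,*

$$\Pr\big[\exists f\in\mathcal F:\ Pf-P_tf>\xi\sqrt{Pf}\,\big]\le4Ge^{-t\xi^2/4}.$$

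A *cell* of a finite family of real polynomials is a connected component of a nonempty set obtained by prescribing the sign, in $\{-,0,+\}$, of each polynomial.

**Theorem 12** (Basu, Pollack and Roy, 2005). *A family of $M\ge1$ polynomials of degree at most $D$ on $\mathbb R^p$ has at most $\sum_{j=0}^p\binom Mj4^jD(2D-1)^{p-1}\le(10MD)^p$ cells.*

**Theorem 13** (block elimination; Basu, Pollack and Roy, 2006, Section 14.1). *There is an absolute constant $c$ with the following property. Let $P_1,\dots,P_M$ be polynomials of degree at most $D$, with $D\ge2$, in $(a,y)\in\mathbb R^d\times\mathbb R^p$. There is a family of at most $(MD)^{cd}$ polynomials in $y$, of degree at most $D^{cd}$, such that the set*

$$\big\{(\operatorname{sign}P_1(a,y),\dots,\operatorname{sign}P_M(a,y)):a\in\mathbb R^d\big\}$$

*is constant as $y$ ranges over any one of its cells.*

## B PROOFS

### B.1 The compression bound

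*Proof of Lemma 1.* We have $e^{y-y^2/2}\le1+y+y^2/2$ for every real $y$. For $y\ge0$ this follows from $\ln(1+y)\ge y-y^2/2$, and for $y\le0$ from $e^y\le1+y+y^2/2$. For a fixed $\varphi$, Theorem 10 thus gives

$$\mathbb E\exp\Big(s\lambda\langle\varphi\rangle_S-\tfrac{s\lambda^2}{2}\langle\varphi^2\rangle_S\Big)\le\exp\Big(s\lambda\langle\varphi\rangle_U+\tfrac{s\lambda^2}{2}\langle\varphi^2\rangle_U\Big).$$

By Markov's inequality, with probability at least $1-\delta'$,

$$\langle\varphi\rangle_S-\langle\varphi\rangle_U\le\frac\lambda2\big(\langle\varphi^2\rangle_U+\langle\varphi^2\rangle_S\big)+\frac{\ln(1/\delta')}{\lambda s}.$$

Apply this to $\varphi$ and $-\varphi$ for each of the at most $n^qM$ reconstructed losses, with $\delta'=\delta/(2n^qM)$. ∎

### B.2 Proof of the main result

Throughout this section the instance is $(\alpha,\beta)$-compressible. For $n\ge2$, let

$$\Lambda=32\alpha\ln n,\qquad K(n,\delta)=\alpha\ln^2n\,\big((\beta+r)\ln^2n+\ln(1/\delta)\big).$$

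An *environment on $U$* is a finitely supported probability distribution $\pi$ on $(U\times\Sigma)^{r-1}$. It defines

$$F_\pi(x,a)=\mathbb E_{(z_2,\dots,z_r)\sim\pi}W((x,a),z_2,\dots,z_r),\qquad\ell_\pi(x)=\inf_{a\in\Sigma}F_\pi(x,a).$$

We first show that a few random probes approximate a best response.

**Lemma 14.** *Let $\tau_1,\dots,\tau_t$ be independent draws from a finitely supported distribution on probes, with $1\le t\le2n$. Fix $x$ and put*

$$F(a)=\mathbb E\,\tau_1(x,a),\quad\widehat F(a)=\frac1t\sum_{i=1}^t\tau_i(x,a),\quad\ell=\min_aF(a),\quad\widehat\ell=\min_a\widehat F(a).$$

*Then $\mathbb E\,\widehat\ell\le\ell$ and $\mathbb E(\widehat\ell-\ell)^2\le\Lambda\ell/t$.*

*Proof.* Both minima exist, since $F$ and $\widehat F$ take finitely many values. If $a^*$ minimizes $F$, then $\widehat\ell\le\widehat F(a^*)$. Hence $\mathbb E\,\widehat\ell\le\ell$ and

$$\mathbb E(\widehat\ell-\ell)_+^2\le\operatorname{Var}\widehat F(a^*)\le\ell/t.$$

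Let $\xi\ge0$ be the least number such that $F(a)-\widehat F(a)\le\xi\sqrt{F(a)}$ for all $a$. By condition 1 of Definition 3, Theorem 11 applies with $G=(4t)^\alpha$. Integrating its tail gives

$$\mathbb E\,\xi^2\le\frac4t\big(1+\ln4+\alpha\ln(4t)\big).$$

The function $y\mapsto(y-\xi\sqrt y)_+$ is nondecreasing and $\widehat F\ge0$. Therefore $\widehat F(a)\ge\ell-\xi\sqrt\ell$ for every $a$, and so $(\ell-\widehat\ell)_+^2\le\xi^2\ell$. Adding the two bounds and using $4t\le8n\le n^4$, we get

$$\mathbb E(\widehat\ell-\ell)^2\le(5+4\ln4+16\alpha\ln n)\,\ell/t\le\Lambda\ell/t.\qquad∎$$

The next step is the generalization bound for best-response losses.

**Proposition 15.** *There is an absolute constant $C_0$ such that the following holds. Let $U\subseteq V$ have size $n\ge2$, let $S$ be a uniformly random $s$-subset of $U$, and let $\gamma,\delta\in(0,1]$. With probability at least $1-\delta$, every environment $\pi$ on $U$ satisfies*

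$$\big|\langle\ell_\pi\rangle_U-\langle\ell_\pi\rangle_S\big|\le\gamma\big(\langle\ell_\pi\rangle_U+\langle\ell_\pi\rangle_S\big)+\frac{C_0K(n,\delta)}{\gamma s}.$$

*Proof.* **The compression scheme.** Let $J=\lceil\log_2n\rceil$ and $t_j=2^j$ for $0\le j\le J$, so that $n\le t_J<2n$. Call a probe *admissible* if its variables lie in $U$ and its threshold lies in $\Theta=\{0,1/n,\dots,(n-1)/n\}$. For a list of $t_J$ admissible probes, define on $U$

$$\ell_j(x)=\min_{a\in\Sigma}\frac1{t_j}\sum_{i\le t_j}\tau_i(x,a),\qquad\varphi_0=\ell_0,\qquad\varphi_j=\ell_j-\ell_{j-1}\quad(j\ge1).$$

The trace on $U$ of the first $t_j$ probes determines $\ell_0,\dots,\ell_j$, and hence $\varphi_j$. We take the $(r-1)t_j$ variables of these probes as the compression sequence. The message consists of their thresholds and the index of the trace among those possible for these skeletons. By condition 2 of Definition 3, the number of messages is at most

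$$n^{t_j}(2t_jn)^{\beta t_j}\le n^{(1+4\beta)t_j}.$$

For each $j$, apply Lemma 1 with confidence parameter $\delta/(J+1)$ and

$$\lambda_j=\frac{\gamma t_j}{6\Lambda(J+1)}.$$

With probability at least $1-\delta$, every admissible list and every $j$ satisfy

$$\big|\langle\varphi_j\rangle_U-\langle\varphi_j\rangle_S\big|\le\frac{\lambda_j}2\big(\langle\varphi_j^2\rangle_U+\langle\varphi_j^2\rangle_S\big)+b_j,\tag{1}$$

where

$$b_j=\frac{6\Lambda(J+1)}{\gamma s}\Big((r+4\beta)\ln n+\frac1{t_j}\ln\frac{2(J+1)}\delta\Big).$$

Since $J+1\le5\ln n$ and $\sum_j1/t_j\le2$, we have $\sum_jb_j\le CK(n,\delta)/(\gamma s)$. Fix a set $S$ for which (1) holds.

**Averaging over lists.** Let $\pi$ be any environment on $U$, possibly depending on $S$. Draw $t_J$ independent probes, each with labeled variables from $\pi$ and an independent uniform threshold from $\Theta$. Expectations now refer only to this list.

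Put $\ell(x)=\min_a\mathbb E\,\tau_1(x,a)$. A number $w\in[0,1]$ exceeds a uniform element of $\Theta$ with probability $\lceil nw\rceil/n$, so

$$\ell_\pi\le\ell\le\ell_\pi+1/n.\tag{2}$$

For $j\ge1$, Lemma 14 gives

$$\mathbb E\,\varphi_j(x)^2\le2\Lambda\ell(x)\Big(\frac1{t_j}+\frac1{t_{j-1}}\Big)=\frac{6\Lambda\ell(x)}{t_j}.$$

The same bound holds for $j=0$, because $\varphi_0^2=\ell_0$ and $\mathbb E\,\ell_0\le\ell$. Take expectations in (1) and sum over $j$. As $\sum_j\varphi_j=\ell_J$, we obtain

$$\big|\langle\mathbb E\,\ell_J\rangle_U-\langle\mathbb E\,\ell_J\rangle_S\big|\le\frac\gamma2\big(\langle\ell\rangle_U+\langle\ell\rangle_S\big)+\sum_jb_j.$$

Lemma 14 also gives, at every $x$,

$$|\mathbb E\,\ell_J-\ell|\le\sqrt{\Lambda\ell/n}\le\frac{\gamma\ell}2+\frac{\Lambda}{2\gamma n}.$$

Consequently,

$$\big|\langle\ell\rangle_U-\langle\ell\rangle_S\big|\le\gamma\big(\langle\ell\rangle_U+\langle\ell\rangle_S\big)+\sum_jb_j+\frac\Lambda{\gamma n}.$$

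By (2), replacing $\ell$ with $\ell_\pi$ costs at most $3/n$. Since $s\le n$, all the additive terms are at most $CK(n,\delta)/(\gamma s)$. ∎

We now pass from best responses to optima. Extend $W$ multilinearly to finitely supported measures on $V\times\Sigma$. For an assignment $\sigma$ of a set $A$, let $\mu_\sigma$ be the uniform distribution on $\{(x,\sigma(x)):x\in A\}$. Define

$$\operatorname{val}(A)=\inf_\sigma W(\mu_\sigma,\dots,\mu_\sigma)=\operatorname{opt}(A)\prod_{i=1}^{r-1}\Big(1-\frac i{|A|}\Big).$$

Since $0\le\operatorname{opt}(A)-\operatorname{val}(A)\le r^2/|A|$, we have

$$\big|\sqrt{\operatorname{opt}(A)}-\sqrt{\operatorname{val}(A)}\big|\le r/\sqrt{|A|}.\tag{3}$$

**Lemma 16.** *Let $A,B\subseteq U$ have at least $r$ elements each, and let $\rho\ge1$ and $\kappa\ge0$. If $\langle\ell_\pi\rangle_A\le\rho\langle\ell_\pi\rangle_B+\kappa$ for every environment $\pi$ on $U$, then*

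$$\operatorname{val}(A)\le\rho^r\big(\operatorname{val}(B)+r\kappa\big).$$

*Proof.* Fix an assignment $\sigma$ of $B$ and an integer $M\ge r$. We maintain measures $\nu_1,\dots,\nu_M$, all initially equal to $\rho\mu_\sigma$, and the potential

$$\Psi=\binom Mr^{-1}\sum_{i_1<\dots<i_r}W(\nu_{i_1},\dots,\nu_{i_r}).$$

Initially $\Psi=\rho^rW(\mu_\sigma,\dots,\mu_\sigma)$. At step $i=1,\dots,M$ we replace $\nu_i$ with $\mu_{\sigma_i}$, for an assignment $\sigma_i$ of $A$ chosen below. Every measure therefore has mass between $1$ and $\rho$ throughout.

At step $i$, write

$$\binom Mr^{-1}\sum_{\substack{I\subseteq[M]\setminus\{i\}\\|I|=r-1}}\ \bigotimes_{j\in I}\nu_j=w\pi,$$

where $\pi$ is an environment on $U$ and $0<w\le\rho^{r-1}r/M$. By symmetry of $W$, the terms of $\Psi$ that involve $\nu_i$ add up to $w\sum_z\nu_i(z)F_\pi(z)$.

Before the replacement, this quantity is at least $w\rho\langle\ell_\pi\rangle_B$. Choose $\sigma_i$ so that $F_\pi(x,\sigma_i(x))\le\ell_\pi(x)+1/M$ for all $x\in A$. After the replacement, the quantity is at most $w(\langle\ell_\pi\rangle_A+1/M)$. So each step increases $\Psi$ by at most $w(\kappa+1/M)$, and at the end

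$$\Psi\le\rho^rW(\mu_\sigma,\dots,\mu_\sigma)+r\rho^{r-1}(\kappa+1/M).$$

Now let each $x\in A$ choose an independent uniform index $i(x)\in[M]$ and take the label $\sigma_{i(x)}(x)$. Any $r$ distinct variables choose distinct indices except with probability at most $r^2/M$. Conditionally on being distinct, their indices are uniform among tuples of distinct indices. Tuples with a repeated variable cost $0$. Averaging over all tuples of variables gives $\operatorname{val}(A)\le\Psi+r^2/M$. Let $M\to\infty$ and take the infimum over $\sigma$. ∎

*Proof of Theorem 4.* **One step.** Let $U\subseteq V$ have size $n$, and let $U'$ be a uniformly random subset of $U$ of size $n'\ge r$. Put $R=24C_0r^2K(n,\delta)/n'$. We claim that, with probability at least $1-\delta$,

$$\big|\sqrt{\operatorname{val}(U')}-\sqrt{\operatorname{val}(U)}\big|\le\sqrt{3R}.\tag{4}$$

Write $v=\operatorname{val}(U)$ and $v'=\operatorname{val}(U')$. Let $\eta=\sqrt{R/v}$ if $v\ge R$, and $\eta=1$ otherwise. This choice does not depend on $U'$.

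Apply Proposition 15 with $\gamma=\eta/(6r)$. On its event, the hypothesis of Lemma 16 holds for both $(A,B)=(U,U')$ and $(A,B)=(U',U)$, with

$$\rho=\frac{1+\gamma}{1-\gamma},\qquad\kappa=\frac{2C_0K(n,\delta)}{\gamma n'}.$$

Since $\rho^r\le e^{3r\gamma}=e^{\eta/2}\le1+\eta\le2$, we obtain

$$v\le(1+\eta)v'+R/\eta,\qquad v'\le(1+\eta)v+R/\eta.$$

If $v\ge R$, then $R/\eta=\eta v$, and these inequalities give $(1-\eta)^2v\le v'\le(1+\eta)^2v$. Hence $|\sqrt{v'}-\sqrt v|\le\eta\sqrt v=\sqrt R$. If $v<R$, then both $v$ and $v'$ lie in $[0,3R]$. This proves (4).

**Doubling.** Let $n_i=\min\{2^is,N\}$, and let $q$ be the first index with $n_q=N$. Starting from $U_q=V$, let $U_i$ be a uniformly random $n_i$-subset of $U_{i+1}$. Then $U_0$ is distributed as $S$.

For each $i<q$, apply (4) conditionally on $U_{i+1}$, with confidence parameter $\delta_i=2^{-i-1}\delta$. Since $n_{i+1}\le s^{i+2}$, we have $K(n_{i+1},\delta_i)\le2(i+2)^4K(s,\delta)$. By a union bound, with probability at least $1-\delta$,

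$$\big|\sqrt{\operatorname{val}(S)}-\sqrt{\operatorname{val}(V)}\big|\le Cr\sqrt{\frac{K(s,\delta)}s}\ \sum_{i\ge0}(i+2)^22^{-i/2}.$$

The series converges. Applying (3) to $S$ and to $V$ completes the proof. ∎

### B.3 Consequences of the main result

*Proof of Proposition 5.* Fix $t$ skeletons and collect the labels of the probes in a vector $y\in\mathbb R^p$, where $p=t(r-1)d$. For a variable $x$, let $\mathcal F_x$ consist of the polynomials in $(a,y)$ that describe the condition $a\in\Sigma$ and the $t$ conditions $\tau_i(x,a)=1$. A probe that causes a repeated variable is identically $0$ and needs no polynomial. Thus $|\mathcal F_x|\le m(t+1)\le2tm$.

The trace $T_x$ is determined by the set of sign vectors that $\mathcal F_x(\cdot,y)$ takes on $\mathbb R^d$, and is no larger than that set. For fixed $y$, Theorem 12 gives

$$|T_x|\le(20tmD)^d\le(2t)^{CdL},$$

which is condition 1.

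For condition 2, apply Theorem 13 to $\mathcal F_x$ for each $x\in U$ and take the union of the resulting families. It has at most $|U|(2tmD)^{cd}$ polynomials in $y$, of degree at most $D^{cd}$. Each of its cells lies within a cell of each individual family, so the trace on $U$ is constant on it. By Theorem 12, the number of traces is at most

$$\big(10\,|U|\,(2tmD)^{cd}D^{cd}\big)^p\le(2t|U|)^{CdLp}\le(2t|U|)^{Crd^2Lt}.\qquad∎$$

*Proof of Corollaries 6 and 7.* Corollary 6 follows by substituting Proposition 5 into Theorem 4. With $\delta=1/3$, its right-hand side is at most $C'\sqrt{r^3d^3L^2\ln^4s/s}$ for an absolute constant $C'$.

We have $Q\ge8$, so $s\ge CQ\ln^4Q$ implies $s/\ln^4s>16C'^2Q$ when $C$ is large enough. The error is then smaller than

$$\frac{\varepsilon_2-\varepsilon_1}{4\sqrt{\varepsilon_2}}\le\frac{\sqrt{\varepsilon_2}-\sqrt{\varepsilon_1}}2,$$

which proves Corollary 7. ∎

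### B.4 The satisfiable case

*Proof of Theorem 8.* The instance associated with $H$ in Section 2.2 has complexity depending only on $\mathcal P$. Corollary 7 with $\varepsilon_1=0$ and $\varepsilon_2=\varepsilon$ gives $\operatorname{opt}(S)>0$ with probability at least $2/3$ when $H$ is $\varepsilon$-far. This proves (a).

For (b), take any $H_0\in\mathcal P$ on $N$ vertices and a set $Z$ of $\lceil4\varepsilon N\rceil$ vertices. The number $M$ of $r$-sets that meet $Z$ is at least $4\varepsilon\binom Nr$. Obtain $H$ from $H_0$ by deciding with independent fair coins which of these sets are edges.

A fixed hypergraph differs from $H$ on fewer than $M/4$ of these sets with probability at most $e^{-M/8}$. By Theorem 12, applied to the $dN$ coordinates of the labels, $\mathcal P$ has only $2^{O_{\mathcal P}(N\log N)}$ members on this vertex set. So for large $N$, some outcome $H$ is $\varepsilon$-far from $\mathcal P$.

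We have $H[S]=H_0[S]$ unless $S$ meets $Z$, which for large $N$ has probability at most $5\varepsilon s$. The acceptance probabilities on $H$ and $H_0$ must differ by at least $1/3$. Hence $s\ge1/(15\varepsilon)$. ∎

### B.5 The lower bound in the dimension

*Proof of Theorem 9.* **The instance.** Split $V$ into $X$ and $Y$, where $|X|=\varepsilon N$ is a multiple of $2d^3$. Identify $Y$ with a set of distinct integers. Divide $X$ equally into *types* $(j,i,b)\in[d]\times[d]\times[2d]$. The variables with the same $(j,i)$ form a *block*.

Let $\Sigma=\mathbb R^{3d}$. We write the label of $x\in X$ as $(u,w)\in\mathbb R^d\times\mathbb R^{2d}$, and the first $d$ coordinates of the label of $y\in Y$ as $(c_1,\dots,c_d)$. If $x$ has type $(j,i,b)$, the pair $\{x,y\}$ costs $0$ when

$$c_j=\sum_{k=1}^du_ky^{k-1}\tag{5}$$

and

$$w_l(1-w_l)=0\ \text{ for all }l,\qquad\sum_lw_l=d,\qquad u_i=\sum_l2^lw_l,\qquad w_b=1,\tag{6}$$

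and costs $1$ otherwise. Pairs within $X$ or within $Y$ cost $0$. Summing the squares of the equations gives a single polynomial of degree $4$, so the complexity is $(3d,1,4)$.

**Honest assignments.** Choose a $d$-subset $B_{ji}\subseteq[2d]$ for each block. Let $w^{ji}$ be its indicator vector, and set $u^j_i=\sum_l2^lw^{ji}_l$. Give the label $(u^j,w^{ji})$ to the variables of block $(j,i)$, and give $y$ the values $c_j=\sum_ku^j_ky^{k-1}$. A variable of type $(j,i,b)$ then satisfies all its constraints if $b\in B_{ji}$. In particular, half of the pairs in $X\times Y$ are satisfied.

**The optimum on $V$.** Fix any assignment and any block. Let $h(y)$ be the fraction of the block whose constraint with $y$ is satisfied.

Under (6), $u_i$ determines $w$ by uniqueness of binary expansions. So the variables of the block that satisfy (6) with a given $u$ have at most $d$ types, and make up at most half of the block. Also, two variables of the block with different vectors $u$ can both satisfy (5) for at most $d-1$ values of $y$.

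Now $h(y)^2$ is the probability that two independent variables of the block both satisfy their constraints with $y$. Splitting according to whether they have the same $u$ gives

$$\langle h\rangle_Y^2\le\langle h^2\rangle_Y\le\tfrac12\langle h\rangle_Y+d/|Y|.$$

Hence $\langle h\rangle_Y\le1/2+2d/|Y|$. Together with the honest assignments, this shows that $\operatorname{opt}(V)\to\varepsilon(1-\varepsilon)$ as $N\to\infty$. Thus $\varepsilon/3\le\operatorname{opt}(V)\le\varepsilon$ for large $N$.

**Part (a).** Pair up the $2d$ types of each block, which gives $d^3$ pairs. Form $B_{ji}$ by taking from each pair the type that is more frequent in $S$, breaking ties arbitrarily. Let $s_X=|S\cap X|$ and $s_Y=|S\cap Y|$. Let $Z$ be the sum, over the pairs, of the absolute difference between the two counts in $S$. The honest assignment fails on $(s_X-Z)/2$ sampled variables of $X$, so

$$\operatorname{opt}(S)\le\frac{s_Y(s_X-Z)}{s(s-1)}.$$

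The right-hand side depends only on the sampled types, counting $Y$ as a single type. As $N\to\infty$, these converge in law to $s$ independent draws. In the limit,

$$\mathbb E[s_Xs_Y]=s(s-1)\varepsilon(1-\varepsilon),\qquad\mathbb E[s_YZ]=s(1-\varepsilon)d^3\,\mathbb E|G|.$$

Here $G$ is a sum of $s-1$ independent variables, each equal to $+1$ or $-1$ with probability $\varepsilon/(2d^3)$ each, and to $0$ otherwise.

Let $v=(s-1)\varepsilon/d^3$. Then $\mathbb EG^2=v$ and $\mathbb EG^4\le v+3v^2$. By Hölder's inequality,

$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.$$

Using $1-\varepsilon\ge1/2$, we conclude that

$$\limsup_{N\to\infty}\ \mathbb E\operatorname{opt}(S)\le\varepsilon(1-\varepsilon)-\frac14\min\Big\{\varepsilon,\sqrt{\varepsilon d^3/s}\Big\}.$$

Part (a) follows for all large $N$.

**Part (b).** If $S$ contains at most $d$ variables of each block, we can choose the sets $B_{ji}$ to include all the sampled types, and then $\operatorname{opt}(S)=0$. Each block is an $\varepsilon/d^2$ fraction of $V$. For $s\le d^3/(11\varepsilon)$, the probability that some block has more than $d$ sampled variables is therefore at most

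$$d^2\binom s{d+1}\Big(\frac\varepsilon{d^2}\Big)^{d+1}\le d^2\Big(\frac{es\varepsilon}{d^3}\Big)^{d+1}\le d^2\,4^{-d-1}\le\frac1{16}.\qquad∎$$
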